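\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=.75in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\idx}{idx}

\begin{document}
\title{\bf A computational barrier for model-free ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study ranking from comparisons whose means are an unknown monotone function, the link, of the score differences. With one comparison per pair, the matrix of means can be estimated with squared error $O(n\log n)$. We prove that estimators of polynomial degree at most $n^{c}$ have error at least $n^{1+c}$. This holds even if the link has any fixed number of bounded derivatives. It also holds for Lipschitz links within $n^{-c}$ of the Bradley--Terry link. On the same instances the best items can be found exactly, by exhaustive search or, given the link, by counting wins, yet low-degree estimators do asymptotically no better than reporting the empty set. The proof hides the best items behind a family of weak decoys that cancels every statistic indexed by a small tree.
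\end{abstract}

\section{Introduction}

Ranking from noisy pairwise comparisons is usually based on one structural assumption: each item has a score, and a comparison depends on the two scores only through their difference. The function that converts a difference into an expected outcome is called the link. It is logistic in the Bradley--Terry model, Gaussian in the Thurstone model, and a step in noisy sorting. In applications it is seldom known.

Dependence on differences is also what makes ranking a synchronization problem. The SyncRank algorithm \cite{cuc} places the items on a circle and synchronizes their angular offsets, without fitting a link. Rao \cite{rao} presents it as efficient and model-free, and analyzes it for data $zz^*+\sigma W$, where the link is a known sinusoid. The larger question behind this approach is whether being model-free costs anything. \emph{Can an efficient method rank with optimal accuracy when it is told only that the link is monotone and regular?}

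There are good reasons to expect so. The link is a single function of one variable, and about $n^2$ observations bear on it. Not knowing it changes the minimax risk by at most a logarithm. Monotonicity also means that a better item always has at least as many expected wins.

We show that the answer is nevertheless no for low-degree polynomial estimators, a standard proxy for efficient computation in high-dimensional statistics. They miss the optimal rate by a power of $n$, and they can fail completely to find the best items. This happens on the complete comparison graph, with independent noise, bounded scores and a link of any finite smoothness. If all derivatives of the link are bounded by one, as for the sinusoid, a spectral method closes the gap.

\subsection{Related Works}

Guarantees for ranking by synchronization, and for related spectral methods, assume a specified relation between differences and data \cite{rao,dct,zl}. The tightness of the semidefinite relaxation at noise level $\sqrt{n/\log n}$, which underlies \cite{rao}, is due to Zhong and Boumal \cite{zb}. For the step link, Mao, Weed and Rigollet \cite{mwr} give minimax rates and an efficient algorithm. For unknown links under regularity conditions, Chatterjee and Mukherjee \cite{cm} show that sorting by wins and then applying isotonic regression adapts to the link. Our model is also a monotone single-index model, a class for which the Isotron family of algorithms is efficient at slower rates \cite{kkks}.

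The closest line of work concerns strong stochastic transitivity, where the comparison matrix is an arbitrary bivariate monotone array under a hidden order. Shah, Balakrishnan, Guntuboyina and Wainwright \cite{sbgw} proved that the minimax squared error is $n$ up to logarithms, and asked whether it can be attained efficiently. Efficient methods reach $n^{5/4+o(1)}$ \cite{mpw} and $n^{7/6+o(1)}$ \cite{lm,pcv}. Our lower bound applies to that class, but its point is that the freedom to choose a bivariate array is not needed. One smooth univariate function, shared by all pairs, already creates the obstruction.

The computational lower bounds for ranking in \cite{sbw,cv} concern adaptation to subclasses, and those in \cite{kswy} concern a planted ranked community. Luo and Gao \cite{lg} prove low-degree lower bounds for smooth graphons, which need be neither monotone nor functions of a difference. None of these results gives a gap at the minimax rate of our model.

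We use the low-degree estimation framework of Schramm and Wein \cite{sw}, and the deconvolution of moments used by Rush, Skerman, Wein and Yang \cite{rswy} to compare two planted models. Hiding a direction by matching moments is familiar from statistical query lower bounds \cite{dks}. The new step is to match all small tree statistics of a comparison matrix at once, within the constraints of a smooth monotone link.

\section{Theorem}

\subsection{Ranking Data Model}

There are $n$ items with unknown \textbf{scores} $r\in[0,1]^n$. For each pair $i<j$ we observe an independent outcome $Y_{ij}=-Y_{ji}\in\{-1,1\}$ with
\begin{equation}\label{eq:model}
\E Y_{ij}=M_{ij}=F(r_i-r_j),
\end{equation}
and we set $Y_{ii}=0$. For an integer $s\ge1$, let $\cF_s$ be the class of odd nondecreasing $C^s$ functions on $[-1,1]$ with $|F^{(j)}|\le1$ for $0\le j\le s$. Put $\cF_\infty=\bigcap_s\cF_s$. The \textbf{link} $F$ is an unknown member of $\cF_s$. We consider two targets: the matrix $M$, and the set of \textbf{best items}
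\[
L=\{i: r_i=\max\nolimits_j r_j\}.
\]

An estimator has \textbf{degree at most $D$} if each of its coordinates is a polynomial of degree at most $D$ in $Y$. Its coefficients are unrestricted and may depend on the prior. Throughout, $s$ is fixed and $n\to\infty$.

\subsection{Main result}

\begin{theorem}[Computational Cost of an Unknown Link]\label{thm:main}
For every integer $s\ge1$ there is $c=c(s)>0$ with the following property. For all large $n$ there is a prior $P$ on $(F,r)\in\cF_s\times[0,1]^n$ such that:
\begin{enumerate}
\item[(i)] Every estimator $\widehat M$ of degree at most $n^c$ satisfies
\[
\E_P\|\widehat M-M\|_{\mathrm F}^2\ge n^{1+c}.
\]
\item[(ii)] Every estimator $(f_1,\dots,f_n)$ of degree at most $n^c$ satisfies
\[
\E_P\sum_{i=1}^n\bigl(f_i(Y)-\one\{i\in L\}\bigr)^2\ge(1-o(1))\,\E_P|L|.
\]
\item[(iii)] With probability $1-o(1)$ under $P$, exhaustive search recovers $L$ exactly from $Y$ alone. If $F$ is supplied, then $O(n^2)$ operations suffice.
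\end{enumerate}
\end{theorem}

The \textbf{statistical benchmark} for (i) is $O(n\log n)$, uniformly over the model (Proposition~\ref{prop:upper}). The \textbf{trivial benchmark} for (ii) is $\E_P|L|$, the risk of $f\equiv0$. Part (iii) shows that the failure in (ii) is computational, and that it is caused by not knowing the link.

Approximate knowledge of the link does not remove the difficulty.

\begin{corollary}[Links Close to Bradley--Terry]\label{cor:bt}
With $c=c(1)$, statements (i)--(iii) also hold for a prior under which $F$ is odd, nondecreasing and $3$-Lipschitz, and $\sup_{|x|\le1}|F(x)-\tanh(x/2)|\le n^{-c}$.
\end{corollary}

These statements are unconditional. As usual, a low-degree lower bound is evidence, and not a proof, that all polynomial-time algorithms fail. Our argument gives $c(s)=1/(2000(8s+6)^3)$, which is very small and has not been optimized.

\subsection{Steps}\label{sec:steps}

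The items are arranged in publicly known divisions, each containing a few hidden \emph{leaders}. Being a leader has a noticeable effect only in a match against another leader, and only when the distance between the two divisions lies in a secret set encoded by the link. The other items carry very weak decoy signals that conceal this set.

Fix the parameters
\begin{gather*}
t=8s+6,\qquad p=\lfloor n^{1/(36t^3)}\rfloor,\qquad K=p^2,\\
\delta=p^{-2s-1},\qquad \kappa=p^{5/8},\qquad \mu=\kappa/\delta,\qquad \tau=p^{-16t^2},\\
\alpha=\mu/\sqrt n,\qquad h=\tau/\sqrt n,\qquad \beta=\alpha\,p^{15t^2}\tau^{-t}.
\end{gather*}
Here $\alpha$ is the fraction of leaders, $\delta$ is the size of their effect, and $h$ bounds all other random effects. Since $t\ge14$, $\mu\le p^{t/2}$ and $\sqrt n\ge p^{18t^3}$, we have $\alpha\le\beta=o(1)$. The prior is built in three steps.

\medskip\noindent
\textbf{1. Divisions and colors.}
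Fix disjoint sets $V_+,V_-\subset[n]$, each of size $n_0=K\lfloor n/(2K)\rfloor$. Split each into $K$ equal divisions, and let $g_i\in\{0,\dots,K-1\}$ be the division of item $i$. Division $K-1$ of $V_+$ is the \emph{top division}. An \emph{edge} is a pair $e=(i,j)\in V_+\times V_-$, and its \emph{color} is $k(e)=g_i+g_j\bmod K$. Draw a uniformly random set $\Gamma\subset\mathbb Z_K$ of $p$ \emph{active} colors.

\medskip\noindent
\textbf{2. Labels.}
Enumerate the vectors $z\in\mathbb Z_{\ge0}^{K}$ with $|z|:=\sum_kz_k\le t$ by $\idx(z)=0,1,2,\dots$. Their coordinates are indexed by colors. An \emph{ordinary label} is a triple $\ell=(z,a,a')$ with $a,a'\in\{0,\dots,t\}$. For large $n$ the number of ordinary labels is
\[
N=(t+1)^2\binom{K+t}{t}\le p^{2t}.
\]
Put $\varepsilon=h/(4N^2)$ and $\eta=\varepsilon/(2tN)$. Attach to $\ell$ the point $\xi_\ell=(\zeta_\ell,u_\ell,u'_\ell)\in\mathbb R^{K+2}$ given by
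\begin{equation}\label{eq:nodes}
\begin{aligned}
\zeta_\ell&=\eta z,\\
u_\ell&=N\bigl[(t+1)^2\idx(z)+(t+1)a+a'\bigr],\\
u'_\ell&=(t+1)^2\idx(z)+a+(t+1)a'.
\end{aligned}
\end{equation}
Both $\ell\mapsto u_\ell/N$ and $\ell\mapsto u'_\ell$ are bijections onto $\{0,\dots,N-1\}$. Leaders have one further label $\star$, with
\[
\xi_\star=(\zeta_\star,u_\star,u'_\star)=(\alpha\delta\one_\Gamma,\,2N^2,\,2N^2).
\]

\begin{lemma}[Decoy Weights]\label{lem:weights}
For every $\Gamma$ there are probabilities $w_\ell$ on the $N+1$ labels such that $w_\star=\alpha$, $|Nw_\ell-1|\le\beta$ for $\ell\ne\star$, and
\begin{equation}\label{eq:match}
\sum_{\ell}w_\ell\,\Phi(\xi_\ell)=\frac1N\sum_{\ell\ne\star}\Phi(\xi_\ell)
\end{equation}
for every polynomial $\Phi$ of total degree at most $t$.
\end{lemma}

The proof is in Section~\ref{sec:trees}. Given $\Gamma$, the items of $V_+\cup V_-$ receive independent labels $\ell_i$ with law $w$.

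\medskip\noindent
\textbf{3. Comparison means.}
For an edge $e=(i,j)$ set $M_e=b_e+X_e$, where
\begin{equation}\label{eq:X}
b_e=2\delta(g_i+g_j+1),\qquad
X_e=\varepsilon(u_{\ell_i}+u'_{\ell_j})+\one\{\ell_i=\ell_j\}\,\frac{\zeta_{\ell_i,k(e)}}{w_{\ell_i}}.
\end{equation}
Put $M_{ji}=-M_{ij}$, and let all other means be zero. For ordinary labels $w_\ell\ge1/(2N)$, so
\begin{equation}\label{eq:small}
0\le\zeta_{\ell,k}/w_\ell\le\varepsilon\qquad(\ell\ne\star).
\end{equation}
It follows that
\begin{equation}\label{eq:split}
X_e=\delta\,\one\{\ell_i=\ell_j=\star,\ k(e)\in\Gamma\}+\widetilde X_e,
\qquad 0\le\widetilde X_e\le h.
\end{equation}

We also use a \textbf{reference model} $Q$. It has no leaders. Its labels are independent and uniform over the ordinary labels, and \eqref{eq:X} holds with $w_\ell=1/N$. Thus $Q$ does not involve $\Gamma$, and $0\le X_e\le h$ under $Q$.

\subsection{Instance-Level Verification}

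We check that these means come from a single smooth monotone link.

\begin{lemma}[Realization by a Link]\label{lem:link}
For large $n$, every matrix constructed under $P$ has the form \eqref{eq:model} with $r\in[0,1]^n$ and $F\in\cF_s$. The link depends only on $\Gamma$, and it determines $\Gamma$. If the top division contains a leader, then $L$ is the set of its leaders.
\end{lemma}

\begin{proof}
Define
\[
r_i=\frac78+\frac{g_i+u_{\ell_i}/(8N^2)}{8K}\quad(i\in V_+),\qquad
r_j=\frac18-\frac{g_j+u'_{\ell_j}/(8N^2)}{8K}\quad(j\in V_-),
\]
and give the remaining items the score $1/2$. The claim about $L$ follows from $u_\ell<u_\star=2N^2$. Two items that do not form an edge differ in score by at most $1/2$. For an edge, $r_i-r_j=x_{g,y}$, where
\[
x_{g,y}=\frac34+\frac{g+y/(8N^2)}{8K},\qquad g=g_i+g_j,\quad y=u_{\ell_i}+u'_{\ell_j}.
\]
If both labels are ordinary, then $y<N^2$ and $y$ determines both of them. If exactly one is $\star$, then $2N^2\le y<3N^2$. If both are $\star$, then $y=4N^2$. So \eqref{eq:model} holds if $F=0$ on $[0,1/2]$ and
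\[
F(x_{g,y})=2\delta(g+1)+\varepsilon y+\sum_\ell\one\{y=u_\ell+u'_\ell\}\frac{\zeta_{\ell,\,g\bmod K}}{w_\ell}
\]
for $0\le g\le2K-2$ and $y\in\{0,1,\dots,3N^2\}\cup\{4N^2\}$. The values at $y=4N^2$ determine $\Gamma$.

Take these points and $1/2$ as knots. By \eqref{eq:small} and $h=o(\delta)$, each interval between consecutive knots is of one of two kinds:
\begin{itemize}
\item its length is $1/(64KN^2)$, and the prescribed rise lies in $[0,2\varepsilon]$;
\item its length is at least $1/(64K)$, and the prescribed rise lies in $[0,3\delta]$.
\end{itemize}
Fix a nondecreasing $C^\infty$ function on $[0,1]$ that equals $0$ near $0$ and $1$ near $1$, and use a rescaled copy on each interval. Keep $F$ constant after the last knot, and extend it to be odd. Then $F$ is nondecreasing and $|F|\le4K\delta\le4/p$. For $1\le j\le s$,
\[
|F^{(j)}|\le C_s\bigl(\varepsilon(KN^2)^s+\delta K^s\bigr)
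\le C_s\bigl(n^{-1/2}p^{(4t+2)s}+p^{-1}\bigr)=o(1).\qedhere
\]
\end{proof}

\section{Algorithmic Results}

\subsection{Estimation over the Whole Model}

The following bounds use standard arguments; the spectral one follows Xu \cite{xu}. We include them to locate the gap.

\begin{proposition}[Statistical and Spectral Rates]\label{prop:upper}
Uniformly over $r\in[0,1]^n$ and the stated class of links, the risk $\E\|\widehat M-M\|_{\mathrm F}^2$ can be made
\begin{enumerate}
\item[(a)] $O(n\log n)$ on $\cF_1$, with unrestricted computation;
\item[(b)] $O(n^{1+1/(2s+1)})$ on $\cF_s$, in polynomial time;
\item[(c)] $O(n\log n)$ on $\cF_\infty$, in polynomial time.
\end{enumerate}
\end{proposition}

\begin{proof}
Bounded Lipschitz functions on $[-1,1]$ have a $1/n$-net of size $e^{O(n)}$ in the supremum norm. Rounding the scores to multiples of $1/n$ gives a set $\mathcal N$ of $e^{O(n\log n)}$ matrices that approximates every $M$ entrywise within $O(1/n)$. By Hoeffding's inequality and a union bound, least squares over $\mathcal N$ has risk $O(1+\log|\mathcal N|)$. This proves (a), for any fixed Lipschitz constant.

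Next, split $[0,1]$ into $k$ equal intervals. Expand $F(r_i-r_j)$ in $r_i$ to order $s-1$ about an endpoint of the interval containing $r_i$. This gives a matrix $M'$ of rank at most $sk$, with entrywise error at most $k^{-s}/s!$. Let $\widehat M$ be a best rank-$sk$ approximation of $Y$. From $\|Y-\widehat M\|_{\mathrm F}\le\|Y-M'\|_{\mathrm F}$ we obtain
\[
\|\widehat M-M\|_{\mathrm F}^2\le\|M'-M\|_{\mathrm F}^2+2\sqrt{2sk}\,\|Y-M\|_{\mathrm{op}}\|\widehat M-M'\|_{\mathrm F}.
\]
Since $\E\|Y-M\|_{\mathrm{op}}^2=O(n)$, the risk is at most an absolute constant times $skn+n^2k^{-2s}/(s!)^2$. Take $k=\lceil n^{1/(2s+1)}\rceil$ for (b). Take $k=1$ and $s=\lceil\log n\rceil$ for (c).
\end{proof}

\subsection{Recovery of the Best Items}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $\Lambda=\alpha n_0/K\ge\sqrt n$. By Chernoff's bound, with probability $1-o(1)$ every division has $(1+o(1))\Lambda$ leaders. Condition on $\Gamma$ and on labels with this property.

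Suppose first that $F$, and hence $\Gamma$, is known. For $i$ in the top division compute
\[
\Sigma_i=\sum_{j\in V_-:\,k(i,j)\in\Gamma}(Y_{ij}-b_{ij}).
\]
This sum has $n_1=n_0/p$ terms. By \eqref{eq:split}, its mean is at least $(1-o(1))\alpha\delta n_1$ for a leader, and at most $hn_1=o(\alpha\delta n_1)$ otherwise. With probability $1-o(1)$, all these sums are within $O(\sqrt{n_1\log n})$ of their means. Since $\alpha\delta\sqrt{n_1}\asymp p^{1/8}$, thresholding at $\alpha\delta n_1/2$ returns $L$.

If $F$ is unknown, we first find $\Gamma$. For each color, consider the block formed by the top division and the division of $V_-$ that meets it in this color. Search it for a square submatrix of side $\lfloor\Lambda/2\rfloor$ on which $Y-b$ has average at least $\delta/2$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all such averages are within $O(\sqrt{\log n/\Lambda})=o(\delta)$ of their means. By \eqref{eq:split}, the search then succeeds exactly for the active colors.
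\end{proof}

\section{Proof of theorem}

Put $c=1/(2000t^3)$ and $D=\lfloor n^c\rfloor$, so that $D\le p^{1/50}$ for large $n$. We show that revealing one leader, or one pair of leaders, barely moves the mean of any polynomial of degree $D$.

Let $I$ be empty, a single item of $V_+$, or the two ends of an edge $e_0$. Let $\mathcal A_I$ be the event that all items of $I$ are leaders and, in the last case, that $k(e_0)\in\Gamma$. Write $P^I=P(\cdot\mid\mathcal A_I)$, so that $P^\emptyset=P$. Since $w_\star=\alpha$ for every $\Gamma$, the set $\Gamma$ is still uniform under $P^I$, subject in the last case to containing $k(e_0)$. Given $\Gamma$, the labels outside $I$ are still independent with law $w$.

\subsection{Analytical Framework for Polynomial Estimators}

For a model $R$ and a set $S$ of edges, put $m_R(S)=\E_R\prod_{e\in S}X_e$. For functions of edge sets, define the commutative and associative product
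\[
(a*a')(S)=\sum_{T\subset S}a(T)\,a'(S\setminus T).
\]
The function $m_Q$ has an inverse $\iota$ for this product. It satisfies $\iota(\emptyset)=1$, and otherwise
\[
\iota(S)=\sum_{j\ge1}(-1)^j\sum_{(S_1,\dots,S_j)}\prod_{i=1}^j m_Q(S_i),
\]
where the inner sum is over ordered partitions of $S$ into nonempty sets. There are at most $|S|^{|S|}$ ordered partitions in total, so
\begin{equation}\label{eq:iota}
|\iota(S)|\le(|S|h)^{|S|}.
\end{equation}
Define
\[
\rho_R=m_R*\iota,\qquad \Delta(R)^2=\sum_{1\le|S|\le D}(2D)^{|S|}\rho_R(S)^2 .
\]
The next lemma adapts the Jensen argument of \cite{sw,rswy}. The extra weight $D^{|S|}$ lets us state the result with the variance under $P$, so that $Q$ serves only as an intermediate model.

\begin{lemma}[Comparison of Means]\label{lem:compare}
If $\Delta(P)\le1/4$, then every polynomial $f$ of degree at most $D$ satisfies
\[
|\E_{P^I}f-\E_Pf|\le2\bigl(\Delta(P)+\Delta(P^I)\bigr)\sqrt{\Var_Pf}.
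\]
\end{lemma}

\begin{proof}
The comparisons off $V_+\times V_-$ are independent of everything else and have the same law in all the models. Averaging over them preserves the means of $f$ and increases neither its degree nor its variance. Since $Y_e^2=1$, we may therefore write
\[
f(Y)=\sum_{|S|\le D}f_S\prod_{e\in S}(Y_e-b_e).
\]
Let $\partial_T$ denote differentiation once in each variable of $T$. Put
\[
\gamma^R_T=\E_R\,\partial_Tf(M)=\sum_{S\supset T}f_S\,m_R(S\setminus T),
\qquad
\|\gamma\|^2=\sum_{T\ne\emptyset}2^{-|T|}\gamma_T^2 .
\]
Then $\gamma^R_\emptyset=\E_Rf$. Expanding $f$ about $M$ gives
\[
\Var(f\mid M)=\sum_{T\ne\emptyset}(\partial_Tf(M))^2\prod_{e\in T}(1-M_e^2).
\]
As $M_e^2\le1/2$, Jensen's inequality yields $\|\gamma^P\|^2\le\Var_Pf$.

The identity $m_R=\rho_R*m_Q$ implies
\begin{equation}\label{eq:shift}
\gamma^R_T-\gamma^Q_T=\sum_{U\ne\emptyset,\ U\cap T=\emptyset}\rho_R(U)\,\gamma^Q_{T\cup U}.
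\end{equation}
With $T=\emptyset$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:meanshift}
|\E_Rf-\E_Qf|\le\Delta(R)\,\|\gamma^Q\|.
\end{equation}
Applying it to \eqref{eq:shift} for each $T\neq\emptyset$ and collecting terms with $T\cup U=S$ gives
\[
\|\gamma^P-\gamma^Q\|^2
\le\Delta(P)^2\sum_{1\le|S|\le D}2^{-|S|}(\gamma^Q_S)^2\sum_{U\subset S}D^{-|U|}
\le3\Delta(P)^2\|\gamma^Q\|^2,
\]
because $(1+1/D)^D\le3$. Hence $\|\gamma^Q\|\le2\|\gamma^P\|\le2\sqrt{\Var_Pf}$. Now use \eqref{eq:meanshift} with $R=P$ and with $R=P^I$.
\end{proof}

\subsection{Cancellation of Small Trees}\label{sec:trees}

Smoothness forces $\delta$ to be small, so there must be many more than $\sqrt n$ leaders. Their contribution to each tree statistic then carries the large factor $\mu$. For this reason we cancel all small trees, and not only the stars, which describe the win counts of single items. The division by $w_\ell$ in \eqref{eq:X} reduces all these cancellations to the linear equations \eqref{eq:match}.

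\begin{proof}[Proof of Lemma~\ref{lem:weights}]
We write $\Phi(\xi_\star)$ as a linear combination of the values of $\Phi$ at the ordinary points.

\medskip\noindent\textbf{Step 1: Interpolation in $\zeta$.}
For $x\in\mathbb R^K$ put
\[
B_z(x)=\binom{t-\sum_kx_k}{t-|z|}\prod_k\binom{x_k}{z_k}.
\]
This polynomial has degree $t$. Its value at a node $z'$ vanishes unless $z'\ge z$ coordinatewise and $|z'|\le|z|$. So $B_z(z')=\one\{z=z'\}$, and by counting dimensions the $B_z$ form a Lagrange basis for the polynomials of degree at most $t$. With $x=\zeta_\star/\eta$,
\[
\Phi(\xi_\star)=\sum_zB_z(x)\,\Phi(\eta z,u_\star,u'_\star).
\]
We have $\|x\|_1=8tN^3p\kappa/\tau$, and $|\binom yj|\le\max(|y|,1)^j$ for all real $y$. Hence
\[
|B_z(x)|\le(\|x\|_1+t)^t\le p^{(6t+2)t}\tau^{-t}.
\]

\noindent\textbf{Step 2: Interpolation in $(u,u')$.}
For fixed $z$, the map $(a,a')\mapsto(u,u')$ in \eqref{eq:nodes} extends to an affine bijection of $\mathbb R^2$. Both coordinates of the preimage of $(u_\star,u'_\star)$ have absolute value at most $2N^2$. As a function of $(a,a')$, the polynomial $\Phi(\eta z,u,u')$ has degree at most $t$ in each variable. Lagrange interpolation on $\{0,\dots,t\}^2$ therefore expresses $\Phi(\eta z,u_\star,u'_\star)$ through the values $\Phi(\xi_{(z,a,a')})$. The coefficients are at most $(2N^2+t)^{2t}\le p^{2t(4t+1)}$ in absolute value.

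\medskip\noindent\textbf{Step 3: The weights.}
The two steps give $\Phi(\xi_\star)=\sum_{\ell\ne\star}\lambda_\ell\Phi(\xi_\ell)$, with coefficients independent of $\Phi$ and
\[
N|\lambda_\ell|\le p^{14t^2+6t}\tau^{-t}\le\beta/\alpha.
\]
Set $w_\star=\alpha$ and $w_\ell=1/N-\alpha\lambda_\ell$. These weights are positive and satisfy \eqref{eq:match}. Taking $\Phi=1$ shows that they sum to one.
\end{proof}

Fix $I$ from now on. Write $m_\Gamma$ and $\rho_\Gamma$ for the functions belonging to the model $P^I(\cdot\mid\Gamma)$. By linearity, $\rho_{P^I}=\E_\Gamma\rho_\Gamma$. We regard an edge set $S$ as a graph with vertex set $V(S)$.

\begin{lemma}[Vanishing on Small Trees]\label{lem:trees}
The function $\rho_\Gamma$ is multiplicative over connected components. If $S$ is a tree with $1\le|S|\le t$ and $V(S)\cap I=\emptyset$, then $\rho_\Gamma(S)=0$.
\end{lemma}

\begin{proof}
Since labels are independent, $m_\Gamma$ and $m_Q$ are multiplicative over vertex-disjoint unions. The same then holds for the unique solution of $\rho_\Gamma*m_Q=m_\Gamma$.

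For the second claim it suffices to show that $m_\Gamma(T)=m_Q(T)$ for every forest $T$ that avoids $I$ and has at most $t$ edges. Expand $\prod_{e\in T}X_e$ using \eqref{eq:X}. Each edge contributes $\varepsilon u_{\ell_i}$, or $\varepsilon u'_{\ell_j}$, or the term that forces its two labels to agree. The edges of the third kind partition $V(T)$ into trees, some of them single vertices, and the expectation factors over these trees.

A tree $C$ with $d$ edges has $d+1$ vertices, and they must share one label. Its factor is thus
\[
\sum_\ell w_\ell^{d+1}(\varepsilon u_\ell)^{j}(\varepsilon u'_\ell)^{j'}\prod_{e\in C}\frac{\zeta_{\ell,k(e)}}{w_\ell}
=\sum_\ell w_\ell\,(\varepsilon u_\ell)^{j}(\varepsilon u'_\ell)^{j'}\prod_{e\in C}\zeta_{\ell,k(e)}
\]
for some $j,j'\ge0$ with $d+j+j'\le t$. By \eqref{eq:match}, this equals the corresponding factor under $Q$.
\end{proof}

\subsection{Bounds for the Remaining Graphs}

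Call a nonempty connected edge set $S$ \emph{rooted} if $V(S)$ meets $I$, and \emph{free} otherwise. Put $q=|S|$. For $H\subset S$ define
\[
W_S(H)=
\begin{cases}
\beta h^q,&\text{if $S$ is free and $H=\emptyset$},\\
\delta^{|H|}\alpha^{|V(H)\setminus I|}h^{q-|H|},&\text{otherwise}.
\end{cases}
\]
Let $k(H)$ be the set of colors appearing in $H$.

\begin{lemma}[Coefficient Bound]\label{lem:coef}
For every connected $S$ with $q\ge1$ edges,
\[
|\rho_\Gamma(S)|\le(6q)^q\sum_{H\subset S}W_S(H)\,\one\{k(H)\subset\Gamma\}.
\]
\end{lemma}

\begin{proof}
For $T\subset S$, expand $m_\Gamma(T)$ using \eqref{eq:split}, and let $H$ be the set of edges that contribute the $\delta$-term. A term with $H\ne\emptyset$ is at most
\[
\delta^{|H|}\alpha^{|V(H)\setminus I|}h^{|T|-|H|}\,\one\{k(H)\subset\Gamma\}.
\]
The term with $H=\emptyset$ is $\E\prod_{e\in T}\widetilde X_e$. Both this number and $m_Q(T)$ lie in $[0,h^{|T|}]$, so they differ by at most $h^{|T|}$.

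If $S$ is free, this difference is smaller. Couple the labels of the two models so that each disagrees with probability at most $\beta$. Some label of $V(T)$ then disagrees with probability at most $2|T|\beta$. If all agree, they are all ordinary, and by \eqref{eq:small} the two versions of each factor differ by at most
\[
\zeta_{\ell,k}\,|w_\ell^{-1}-N|\le\varepsilon\beta\le h\beta.
\]
So in the free case the difference is at most $3q\beta h^{|T|}$.

Finally, $\rho_\Gamma(S)=\sum_{T\subset S}(m_\Gamma(T)-m_Q(T))\,\iota(S\setminus T)$. This sum has $2^q$ terms. Apply \eqref{eq:iota} and $3q\le3^q$.
\end{proof}

The \emph{shape} of $S$ is its isomorphism type, with the two sides and the members of $I$ marked. Let $J=\lfloor p^{1/8}\rfloor$.

\begin{lemma}[Contribution of One Shape]\label{lem:shape}
Suppose that $|\Gamma\cap\Gamma'|\le J$. For every connected shape with $q\ge1$ edges, the sum over all $S$ of that shape satisfies
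\[
\sum_S|\rho_\Gamma(S)\rho_{\Gamma'}(S)|\le(12q)^{2q}p^{-q/8}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:trees}, we may assume that the shape is not a free tree with $q\le t$. Let $v$ be its number of vertices outside $I$. For $H\subset S$, let $\rk(H)$ be the number of edges in a spanning forest of $H$ after the vertices of $I$ have been merged into one. Put $\nu(H)=|H|-\rk(H)$. Then $\nu$ is nondecreasing in $H$, and
\begin{equation}\label{eq:rank}
\rk(S)\le\rk(H)+q-|H|.
\end{equation}

\noindent\textbf{Step 1: Counting copies.}
Apply Lemma~\ref{lem:coef} to both factors, and fix one of the $4^q$ pairs $(H,H')$ of edge subsets of the shape. Write $r_0=\rk(H\cap H')$ and $\nu_0=\nu(H\cap H')$. A copy contributes only if $k(H\cap H')\subset\Gamma\cap\Gamma'$.

Choose a spanning forest of $H\cap H'$ in the merged graph, and root each of its trees, at the merged vertex if it is present. Each of the $r_0$ non-root vertices lies outside $I$. Once its parent is placed, at most a fraction $J/K$ of its possible positions give an allowed color. So at most $n^v(J/K)^{r_0}$ copies contribute. With $\overline W(H)=n^{v/2}W_S(H)$, it remains to prove that
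\begin{equation}\label{eq:goal}
\Omega:=\overline W(H)\,\overline W(H')\,(J/K)^{r_0}\le p^{-q/8}.
\end{equation}

\noindent\textbf{Step 2: A common estimate.}
Put
\[
G(H)=\mu^{\rk(H)}\delta^{|H|}\tau^{q-|H|}=\kappa^{|H|}\mu^{-\nu(H)}\tau^{q-|H|}\le\kappa^q.
\]
Use $\nu(H),\nu(H')\ge\nu_0$, $\tau\le\kappa$, $\kappa/\mu=\delta$ and $\kappa^2J/K\le\kappa^{-1}$. These give
\begin{equation}\label{eq:common}
G(H)\,G(H')\,(J/K)^{r_0}\le\kappa^{-r_0}\,\delta^{2\nu_0}\,(\kappa\tau)^{q-r_0-\nu_0}.
\end{equation}
Our parameters also satisfy $\delta^2\le\kappa^{-1}$ and $\mu^2\kappa\tau\le\kappa^{-1}$.

\medskip\noindent\textbf{Step 3: Rooted shapes.}
Here $v=\rk(S)$ and $|V(H)\setminus I|\ge\rk(H)$. So \eqref{eq:rank} gives $\overline W(H)\le G(H)$, and likewise for $H'$. By \eqref{eq:common}, $\Omega\le\kappa^{-q}\le p^{-q/8}$.

\medskip\noindent\textbf{Step 4: Free shapes with $H,H'\ne\emptyset$.}
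Now $v=\rk(S)+1$ and $|V(H)|\ge\rk(H)+1$, so $\overline W(H)\le\mu G(H)$, and likewise for $H'$. Thus $\Omega$ is at most $\mu^2$ times the right side of \eqref{eq:common}. There are three cases.
\begin{itemize}
\item If $H\cap H'\ne S$, one factor $\kappa\tau$ absorbs $\mu^2$, and $\Omega\le\kappa^{-q}$.
\item If $H=H'=S$ is a tree, then $q\ge t+1=8s+7$. Hence $\mu^2=p^{4s+13/4}\le p^{q/2}$, and $\Omega\le\mu^2\kappa^{-q}\le p^{-q/8}$.
\item If $H=H'=S$ contains a cycle, then $\nu_0\ge1$. Also $q\ge4$, because $S$ is simple and bipartite. Since $\mu^2\delta^2=\kappa^2$, we get $\Omega\le\kappa^{3-q}\le\kappa^{-q/4}\le p^{-q/8}$.
\end{itemize}

\noindent\textbf{Step 5: Free shapes with $H=\emptyset$ or $H'=\emptyset$.}
We have $\overline W(\emptyset)=\beta n^{(v-q)/2}\tau^q$. If $S$ contains a cycle, then $v\le q$ and this is at most $\tau^q$. If $S$ is a tree, then $q\ge t+1$ and
\[
\overline W(\emptyset)=\mu p^{15t^2}\tau^{q-t}\le p^{t/2-t^2}\tau^{q-t-1}.
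\]
In both cases $\overline W(\emptyset)\le p^{-tq/2}$. The other factor $\overline W$ in $\Omega$ is at most $\mu\kappa^q\le p^{(2s+9/4)q}$. Since $t/2=4s+3$, inequality \eqref{eq:goal} follows.
\end{proof}

\subsection{Averaging over the Hidden Link}

\begin{theorem}[Insensitivity to Revealed Leaders]\label{thm:insensitive}
Uniformly in $I$, we have $\Delta(P^I)=o(1)$. Consequently, every polynomial $f$ of degree at most $D$ satisfies
\[
\bigl|\E_P[f\mid\mathcal A_I]-\E_Pf\bigr|\le o(1)\sqrt{\Var_Pf},
\]
where the $o(1)$ does not depend on $f$ or $I$.
\end{theorem}

\begin{proof}
Let $\Gamma,\Gamma'$ be independent copies of the active set under $P^I$. Then
\begin{equation}\label{eq:replica}
\Delta(P^I)^2=\E_{\Gamma,\Gamma'}\sum_{1\le|S|\le D}(2D)^{|S|}\rho_\Gamma(S)\rho_{\Gamma'}(S).
\end{equation}

\noindent\textbf{Small overlap.}
Suppose that $|\Gamma\cap\Gamma'|\le J$. By multiplicativity, the sum in \eqref{eq:replica} is at most $e^Z-1$, where $Z$ is the sum of the absolute values of its terms with $S$ connected. A connected shape with $q$ edges is specified by listing $q$ ordered pairs of vertices from $[q+1]$ and marking at most two vertices. So there are at most $(q+1)^{2q}(q+2)^2$ such shapes. Lemma~\ref{lem:shape} and $D\le p^{1/50}$ give, for an absolute constant $C$,
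\[
Z\le\sum_{q=1}^D\bigl(CD^5p^{-1/8}\bigr)^q=O(p^{-1/40}).
\]

\noindent\textbf{Large overlap.}
If $|\Gamma\cap\Gamma'|>J$, then the two sets share at least $J$ colors that are not forced by the conditioning. Any $J$ given unforced colors lie in $\Gamma'$ with probability at most $p^{-J}$. Hence this event has probability at most
\[
\binom pJp^{-J}\le\frac1{J!}\le2^{1-J}.
\]
By \eqref{eq:iota} and $|X_e|\le1$, we always have $|\rho_\Gamma(S)|\le(2D)^D$ for $|S|\le D$. So the sum in \eqref{eq:replica} never exceeds $n^{6D}$. Since $D\log n=o(J)$, large overlaps contribute $o(1)$.

This proves the first claim. The second follows from Lemma~\ref{lem:compare}.
\end{proof}

\subsubsection*{Final Verification of Main Theorem}

Let $\pi=P(\mathcal A_I)$, and let $f$ have degree at most $D$. Write $\|f\|_2^2=\E_Pf^2$. For large $n$, Theorem~\ref{thm:insensitive} gives $|\E_P[f\mid\mathcal A_I]|\le2\|f\|_2$. Therefore
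\begin{equation}\label{eq:mmse}
\E_P(f-\one_{\mathcal A_I})^2\ge\|f\|_2^2-4\pi\|f\|_2+\pi\ge\pi-4\pi^2.
\end{equation}

For (i), let $I$ consist of the ends of an edge $e$. Then $\pi=\alpha^2/p$ and $\delta\sqrt\pi=p^{1/8}/\sqrt n$. Apply \eqref{eq:mmse} to $f=(\widehat M_e-b_e)/\delta$. By \eqref{eq:split} and the triangle inequality,
\[
\|\widehat M_e-M_e\|_2\ge\delta\sqrt{\pi-4\pi^2}-h=(1-o(1))\frac{p^{1/8}}{\sqrt n}.
\]
There are $n_0^2\ge n^2/5$ edges, so the total risk is at least $np^{1/4}/6\ge n^{1+c}$.

For (ii), let $L'$ be the set of leaders in the top division. For each item $i$ of that division, apply \eqref{eq:mmse} with $I=\{i\}$ and $\pi=\alpha$. Summing gives
\[
\E_P\sum_i\bigl(f_i-\one\{i\in L'\}\bigr)^2\ge(1-4\alpha)\Lambda,\qquad\text{where }\Lambda=\E_P|L'|\ge\sqrt n.
\]
By Lemma~\ref{lem:link}, $L=L'$ unless $L'$ is empty. Hence $\E_P|L\triangle L'|\le ne^{-\Lambda}=o(1)$, and the triangle inequality proves (ii). Part (iii) was proved in Section~3. \qed

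\begin{proof}[Proof of Corollary~\ref{cor:bt}]
Take $s=1$. In Lemma~\ref{lem:link}, the absolute value of each score difference lies in an interval
\[
\Bigl[\frac{g-1/4}{8K},\,\frac{g+1/2}{8K}\Bigr],
\]
where the integer $g\ge0$ does not depend on the labels. If $g\ge1$, neither does the sign of the difference. On $[0,1]$, let $F_0$ equal $\tanh(g/(16K))$ on the $g$-th interval and be linear between intervals. Extend it to be odd. Then $F_0$ is nondecreasing, $2$-Lipschitz, and within $O(1/K)$ of $\tanh(x/2)$.

Replace each link $F$ by $F+F_0$. The new link is $3$-Lipschitz and within $O(1/p)\le n^{-c}$ of $\tanh(x/2)$. Since $F_0(r_i-r_j)$ is deterministic, only the known numbers $b_e$ and the known means off $V_+\times V_-$ change. The proofs above used no property of these means other than $M_e^2\le1/2$, and this still holds.
\end{proof}

\section{Conclusion}

Dependence on score differences, monotonicity and finite smoothness make ranking with an unknown link almost parametric in the statistical sense. They do not allow low-degree estimators to reach that accuracy, or even to find best items that a known link would expose at once. If low-degree polynomials capture efficient computation here, then no polynomial-time method, including any refinement of SyncRank, is both model-free and rate-optimal.

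Two questions remain. The first is the size of the gap: on $\cF_s$, our lower bound has excess exponent of order $s^{-3}$, while the spectral method has $1/(2s+1)$. The second is whether the barrier can be derived by reduction from a standard average-case hardness assumption.

\end{document}
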